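\documentclass[onecolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{frontmatter}
\runtitle{Universality with One Hamiltonian Network}

\title{Stochastic Port-Hamiltonian Networks with Fixed Structure:\\ Universality and the Fluctuation--Dissipation Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what a stochastic port-Hamiltonian neural network can approximate when its interconnection matrix $J$, dissipation matrix $R$ and noise matrix $\sigma$ are fixed and only the scalar Hamiltonian is learned.
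For constant matrices in dimension at least two, the model is universal if and only if $J-R$ is invertible and $R$ and $\sigma\sigma^\top$ are linearly independent, which means that noise is present and the fluctuation--dissipation relation fails.
In that case it approximates every stochastic differential equation with noise $\sigma$ in mean square, whatever the drift, and every diffusion with bounded Lipschitz coefficients in law.
For the mean square statement, the network can be taken arbitrarily close in $C^{1/3}$ to any prescribed Hamiltonian.
The exponent is sharp: for nondegenerate noise, $C^\gamma$ accuracy of the Hamiltonian controls the trajectories for every $\gamma>1/3$.
Under the fluctuation--dissipation relation, or under a weak passivity bound, uniform accuracy is enough.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}
Energy-based architectures are meant to restrict what a learned dynamical model can do.
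In a stochastic port-Hamiltonian system (SPHS) \cite{CDM}, the drift is $(J-R)\nabla H$ with $J$ skew-symmetric and $R$ positive semidefinite.
Once $J$ and $R$ are fixed, one scalar function determines all $n$ components of the drift, and so most vector fields are excluded.
This paper shows that noise can remove the restriction completely at the level of trajectories, and determines when it does.

\subsection{Learning the Energy Alone}
Di Persio, Ehrhardt and Outaleb \cite{DEO} introduced \textit{stochastic port-Hamiltonian neural networks} (SPH-NNs).
Their universal approximation theorem uses four networks, for $J$, $R$, $\sigma$ and $H$, and its target is itself an SPHS.
The Hamiltonian is matched in $C^2$, and solutions driven by the same Brownian motion stay close until they leave a compact set.
Their experiments, on the other hand, fix the interconnection and concentrate on the Hamiltonian.

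This difference suggests a question. \textit{Which stochastic dynamics can be approximated when $J$, $R$ and $\sigma$ are prescribed and only the energy is learned?}
If $J-R$ is constant and invertible, a vector field $b$ is a locally uniform limit of model drifts only when $(J-R)^{-1}b$ is a gradient.
Trajectories, however, can converge when drifts do not.

\subsection{Related Work on Universal Dynamics}
The approximation theorem of \cite{DEO}, like that of Kwossek, Pr\"omel and Teichmann \cite{KPT} for unstructured neural stochastic differential equations (SDEs), approximates each coefficient and then applies a stability estimate.
This method cannot go beyond the uniform closure of the model drifts.
Tao \cite{Tao} studied which deterministic flows are realized by a single potential after an embedding into a larger phase space. Here the state is not enlarged.
In homogenization theory, Camar-Eddine and Seppecher \cite{CS} showed that isotropic conductivities have a very large closure, within the class of symmetric Dirichlet forms.
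Our targets need not be symmetric, and our diffusion matrix is fixed.

\subsection{Related Work on Ratchets and Singular Drifts}
The physical mechanism we use is the Feynman ratchet \cite{Fey,Rei}: an asymmetric periodic potential coupled to two temperatures produces directed motion.
Ryabov \textit{et al.} \cite{Rya} computed the mean velocity for a planar diffusion of this type.
We solve the inverse problem of producing an arbitrary velocity field.
The proof uses the correctors of periodic homogenization \cite{BLP} and a change of variables in the manner of Zvonkin \cite{Zvo}.
Resonant frequencies are used in a similar way to generate Lie brackets in control theory \cite{Liu}, and the addition of one oscillation at a time goes back to Nash \cite{Nash}.

The continuity of solutions in a rough drift has been studied by Flandoli, Issoglio and Russo \cite{FIR}, Delarue and Diel \cite{DD}, and Cannizzaro and Chouk \cite{CC}.
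In our notation, these works treat $H\in C^\gamma$ directly when $\gamma>1/2$.
For $1/3<\gamma\le1/2$ they require an \textit{enhancement}, a second-order object that has to be supplied together with the drift.
We show that for a port-Hamiltonian drift the relevant object is controlled by $H$ itself, and that continuity fails at $\gamma=1/3$.
Under the fluctuation--dissipation relation the generator has divergence form, and much rougher coefficients are known to be allowed; see \cite{Osa} and, for related results on divergence-free drifts, \cite{GP}.

\subsection{Present Work}
We add to the Hamiltonian three plane waves of amplitude $\alpha$ and wavelength of order $\alpha^3$, whose wave vectors sum to zero.
As $\alpha\to0$, their net effect on the trajectories is a finite drift, given by an explicit formula.
The central algebraic fact is that, for invertible $J-R$, these drifts span $\RR^n$ whenever $R$ and $\sigma\sigma^\top$ are linearly independent.
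No ellipticity is needed, so a single Brownian motion can suffice.

\subsection{Contributions}
There are three main results.
First, one scalar network approximates every SDE with the given noise, in the coupled sense of \cite{DEO} and uniformly over bounded inputs, provided that $J-R$ is invertible and $R$, $\sigma\sigma^\top$ are linearly independent on the compact set considered (Theorem~\ref{thm:uat}).
The matrices may depend on the state.

Second, for constant matrices and $n\ge2$ this condition is also necessary.
It is equivalent to the approximation in law of all diffusions, including those with a different, state-dependent noise (Theorem~\ref{thm:iff}).

Third, we find how accurately the Hamiltonian has to be learned.
For constant matrices with $J-R$ and $\sigma\sigma^\top$ invertible, $C^\gamma$ accuracy implies accuracy of the trajectories exactly when $\gamma>1/3$ or $R$ is a multiple of $\sigma\sigma^\top$ (Theorem~\ref{thm:rigid} and Corollary~\ref{cor:threshold}).
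Among networks that obey a common weak passivity bound, uniform accuracy suffices (Proposition~\ref{prop:passive}).

\subsection{Organization of the Paper}
Section~\ref{sec:background} sets up the model and the stability estimates.
Section~\ref{sec:triads} constructs the oscillating Hamiltonians, and Section~\ref{sec:examples} illustrates them on three oscillators.
Section~\ref{sec:uat} proves the universality theorems and Section~\ref{sec:accuracy} the accuracy estimates.
Sections~\ref{sec:discussion} and~\ref{sec:conclusion} give the limitations and a summary.

\section{Theoretical Background}\label{sec:background}
For a symmetric matrix $A$ we write $A[k]=k^\top Ak$ and $A:\nabla^2=\Tr(A\nabla^2)$.
Matrices carry the Frobenius norm $\|\cdot\|$, and $\nabla\Phi$ is the Jacobian of a map $\Phi$.
The class $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative.
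For $0<\gamma\le1$, the $C^\gamma$ norm is the supremum norm plus the H\"older seminorm of exponent $\gamma$.

\subsection{Stochastic Port-Hamiltonian Networks}
A \textit{structure} is a triple of smooth maps $J,R\colon\RR^n\to\RR^{n\times n}$ and $\sigma\colon\RR^n\to\RR^{n\times d}$ with $J=-J^\top$ and $R=R^\top\succeq0$. We put
\begin{equation*}
M=J-R,\qquad a=\tfrac12\sigma\sigma^\top,\qquad L_b=a:\nabla^2+b\cdot\nabla,
\end{equation*}
where $b$ is a vector field and $L_b$ acts on maps componentwise.

Fix a compact set $\cK\subset\RR^n$, a horizon $T>0$, a compact set $U$ of input values and a locally Lipschitz input matrix $g$.
Inputs $u$ are progressively measurable and $U$-valued.
For locally Lipschitz fields $b$ and $\hat b$, consider
\begin{align}
dX_t&=\bigl(b(X_t)+g(X_t)u_t\bigr)\,dt+\sigma(X_t)\,dW_t,\label{eq:target}\\
d\hX_t&=\bigl(\hat b(\hX_t)+g(\hX_t)u_t\bigr)\,dt+\sigma(\hX_t)\,dW_t,\label{eq:model}
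\end{align}
with $X_0=\hX_0=x_0\in\cK$. Let $\tau$ be the first time that either process leaves $\cK$. The \textit{trajectory error} is
\begin{equation*}
\cE(b,\hat b)=\sup_{x_0,\,u}\Bigl(\EE\sup_{t\le T\wedge\tau}|X_t-\hX_t|^2\Bigr)^{1/2}.
\end{equation*}

A \textit{network} is a scalar feedforward network with one hidden layer and activation $\tanh$.
We use two properties only: networks belong to $C_b^\infty$, and they approximate every $C^2$ function in $C^2(B)$ on every closed ball $B$ \cite{HSW}.
An \textit{SPH-NN with fixed structure} is \eqref{eq:model} with $\hat b=M\nabla\hH$ for a network $\hH$.

\subsection{Equilibrium and Passivity}
A constant structure satisfies the \textit{fluctuation--dissipation relation} if $R=\beta a$ for some number $\beta\ge0$.
The measure $e^{-\beta\hH}dx$ is then invariant for the model without input.
The matrices $R$ and $a$ are linearly dependent exactly when this relation holds or $\sigma=0$.

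\begin{defn}\label{def:noneq}
A structure is \textit{nonequilibrium} at $x$ if $M(x)$ is invertible and $R(x)$, $a(x)$ are linearly independent.
\end{defn}

By It\^o's formula, the drift of $\hH(\hX_t)$ is the supplied power plus
\begin{equation}\label{eq:residual}
\hat r=L_{M\nabla\hH}\hH=a:\nabla^2\hH-R[\nabla\hH].
\end{equation}
The inequality $\hat r\le0$ is the generator condition for weak passivity; see \cite{AKT,DEO}.
The localized guarantee of \cite{DEO} is a bound of the form $\hat r\le c_0$ on $\cK$.

\subsection{An SDE Stability Lemma with a Change of Variables}
The following estimate compares two drifts after a change of variables. Its constant does not depend on the size or the regularity of $\hat b$.

\begin{lem}\label{lem:stability}
Let $\chi\in C^2(\RR^n,\RR^n)$ and $\Phi=\id+\chi$. Then
\begin{equation*}
\EE\sup_{t\le T\wedge\tau}|X_t-\hX_t|^2\le C\sup_{\cK}|\chi|^2+C\,\EE\int_0^{T\wedge\tau}\bigl(\|\nabla\chi\|^2+|L_{\hat b}\Phi-b|^2\bigr)(\hX_t)\,dt,
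\end{equation*}
where $C$ depends only on $b,g,\sigma,\cK,U,T$.
\end{lem}

\begin{pf}
It\^o's formula for $\Phi(\hX_t)$ gives, for $t\le\tau$,
\begin{equation*}
\hX_t=x_0+\int_0^t(b+gu_s)(\hX_s)\,ds+\int_0^t\sigma(\hX_s)\,dW_s+\mathcal R_t,
\end{equation*}
where
\begin{equation*}
\mathcal R_t=\chi(x_0)-\chi(\hX_t)+\int_0^t(L_{\hat b}\Phi-b+\nabla\chi\,gu_s)(\hX_s)\,ds+\int_0^t(\nabla\chi\,\sigma)(\hX_s)\,dW_s.
\end{equation*}
By the Cauchy--Schwarz and Doob inequalities, $\EE\sup_{t\le T\wedge\tau}|\mathcal R_t|^2$ satisfies the asserted bound.
Let $f(t)=\EE\sup_{s\le t\wedge\tau}|X_s-\hX_s|^2$.
Since $b,g,\sigma$ are Lipschitz on $\cK$, subtracting \eqref{eq:target} gives
$f(t)\le C\int_0^tf(s)\,ds+3\,\EE\sup_{s\le T\wedge\tau}|\mathcal R_s|^2$.
Gronwall's lemma finishes the proof.
\end{pf}

For continuous fields $b,\hat b$ define
\begin{equation*}
\cD(b,\hat b)=\inf_{\Phi\in C^2(\RR^n,\RR^n)}\ \sup_{\cK}\Bigl(|\Phi-\id|+\|\nabla\Phi-I\|+|L_{\hat b}\Phi-b|\Bigr).
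\end{equation*}
Taking $\Phi=\id$ shows that $\cD(b,\hat b)\le\sup_\cK|b-\hat b|$. For locally Lipschitz fields, Lemma~\ref{lem:stability} gives
\begin{equation}\label{eq:ED}
\cE(b,\hat b)\le C\,\cD(b,\hat b),\qquad\text{with $C$ independent of $\hat b$.}
\end{equation}

\begin{lem}\label{lem:chain}
If $\cD(b,b')<\eta$, there is $\eta'>0$ such that $\cD(b',b'')<\eta'$ implies $\cD(b,b'')<\eta$.
\end{lem}

\begin{pf}
Fix a map $\Phi$ that witnesses $\cD(b,b')<\eta$, and let $\Psi$ witness $\cD(b',b'')<\eta'$. The chain rule gives
\begin{equation*}
L_{b''}\bigl(\Phi(\Psi)\bigr)=\nabla\Phi(\Psi)\,L_{b''}\Psi+(\nabla\Psi\,a\,\nabla\Psi^\top):\nabla^2\Phi(\Psi).
\end{equation*}
The map $\Phi$ and its first two derivatives are uniformly continuous near $\cK$.
Hence, as $\eta'\to0$, the right side tends to $L_{b'}\Phi$, while $\Phi(\Psi)$ and its Jacobian tend to $\Phi$ and $\nabla\Phi$.
The convergence is uniform on $\cK$ and uniform in $b''$ and $\Psi$.
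So the composition witnesses $\cD(b,b'')<\eta$ when $\eta'$ is small.
\end{pf}

\section{Oscillating Hamiltonians}\label{sec:triads}
A \textit{triad} is a triple of vectors with $k_1+k_2+k_3=0$ and $k_1,k_2$ linearly independent. Let $S=\{\pm k_1,\pm k_2,\pm k_3\}$.
The triad is \textit{admissible} at $x$ if $a(x)[k]>0$ for each nonzero $k$ that is a sum of at most three elements of $S$, repetitions allowed.
This is an open condition on $x$. Suppressing $x$, put
\begin{equation}\label{eq:V}
\beta(k)=\frac{R[k]}{a[k]},\qquad V=\sum_{(k,l,m)}\beta(m)\,\frac{k^\top Ml}{a[k]}\;k,
\end{equation}
where $(k,l,m)$ runs over the six orderings of $(k_1,k_2,k_3)$.
The number $\beta(k)$ is an inverse temperature in the direction $k$.

\begin{lem}\label{lem:triad}
Let $A_1,A_2,A_3\in C^\infty(\RR^n)$ have supports in the set where a given triad is admissible. Put
\begin{equation*}
h^\alpha(x)=\alpha\sum_{j=1}^3A_j(x)\sin\frac{k_j\cdot x}{\alpha^3},\qquad v=-\tfrac14A_1A_2A_3\,MV.
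\end{equation*}
For every continuous field $f$ there is $C$ such that $\cD(f+v,\,f+M\nabla h^\alpha)\le C\alpha$ for $0<\alpha\le1$.
\end{lem}

\begin{pf}
Let $e_k(y)=e^{ik\cdot y}$ and $h(x,y)=\sum_{k\in S}h_k(x)e_k(y)$ with $h_{\pm k_j}=\pm A_j/(2i)$, so that $h^\alpha(x)=\alpha h(x,x/\alpha^3)$.
Treat $x$ as a parameter and set $\cA=a:\nabla_y^2$ and $\cB=(M\nabla_yh)\cdot\nabla_y$. Then
\begin{equation*}
\cA e_k=-a[k]\,e_k,\qquad \cB e_k=-\sum_{l\in S}(k^\top Ml)\,h_l\,e_{k+l}.
\end{equation*}
We construct real trigonometric polynomials $\chi_1,\chi_2,\chi_3$ in $y$, with values in $\RR^n$, such that
\begin{equation}\label{eq:cell}
M\nabla_yh+\cA\chi_1=0,\qquad \cB\chi_1+\cA\chi_2=0,\qquad \cB\chi_2+\cA\chi_3=v.
\end{equation}

The first equation is solved by $\chi_1=\sum_{k\in S}i\,a[k]^{-1}h_ke_k\,Mk$.
Since $k^\top Mk=-R[k]$, the constant term of $\cB\chi_1$ is $-\sum_{k\in S}i\beta(k)|h_k|^2Mk$.
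It vanishes because the summand is odd in $k$. Hence the second equation is solved by
\begin{equation*}
\chi_2=-\sum_{k,l\in S,\ k+l\ne0}\frac{i\,k^\top Ml}{a[k]\,a[k+l]}\,h_kh_l\,e_{k+l}\,Mk.
\end{equation*}
If $k+l+m=0$, then $(k+l)^\top Mm=R[m]$. So the constant term of $\cB\chi_2$ is
\begin{equation*}
\sum_{k,l,m\in S,\ k+l+m=0}i\,h_kh_lh_m\,\beta(m)\,\frac{k^\top Ml}{a[k]}\,Mk.
\end{equation*}
The triples in this sum are the orderings of $(k_1,k_2,k_3)$ and of $(-k_1,-k_2,-k_3)$.
Each of the two groups contributes $-\frac18A_1A_2A_3MV$, so the constant term equals $v$.
The other frequencies $k$ of $\cB\chi_2$ have $a[k]>0$ by admissibility, and division by $a[k]$ gives $\chi_3$.
Every coefficient contains a factor $A_j$ and therefore extends by zero to a smooth function of $x\in\RR^n$.

Now let $\chi(x)=\sum_{j=1}^3\alpha^{3+j}\chi_j(x,x/\alpha^3)$. Uniformly on $\cK$, with $y=x/\alpha^3$, we have $\chi=O(\alpha^4)$ and
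\begin{equation*}
\nabla\chi=\sum_j\alpha^j\nabla_y\chi_j+O(\alpha^4),\quad
a:\nabla^2\chi=\sum_j\alpha^{j-3}\cA\chi_j+O(\alpha),\quad
\nabla h^\alpha=\alpha^{-2}\nabla_yh+O(\alpha).
\end{equation*}
Consequently
\begin{equation*}
L_{f+M\nabla h^\alpha}(\id+\chi)=f+\alpha^{-2}(M\nabla_yh+\cA\chi_1)+\alpha^{-1}(\cB\chi_1+\cA\chi_2)+(\cB\chi_2+\cA\chi_3)+O(\alpha).
\end{equation*}
By \eqref{eq:cell} this is $f+v+O(\alpha)$, and $\nabla\chi=O(\alpha)$ as well.
\end{pf}

\begin{lem}\label{lem:span}
At a point where the structure is nonequilibrium, the vectors $V$ of the admissible triads span $\RR^n$.
\end{lem}

\begin{pf}
Independence of $R$ and $a$ implies $n\ge2$ and $a\ne0$, so the admissible pairs $(k_1,k_2)$ are dense in $\RR^{2n}$.
Suppose that $w\ne0$ is orthogonal to all their vectors $V$.
By continuity, $w\cdot V=0$ whenever $k_1+k_2+k_3=0$ and all $a[k_j]$ are positive.

Write $V=\sum_i\nu_ik_i$ and $\beta_i=\beta(k_i)$. If $\{i,j,j'\}=\{1,2,3\}$, then $k_i^\top Mk_{j'}=R[k_i]-k_i^\top Mk_j$, and hence
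\begin{equation*}
\nu_i=\beta_i\beta_j+\frac{k_i^\top Mk_j}{a[k_i]}\,(\beta_{j'}-\beta_j).
\end{equation*}
Take $k,\xi$ with $a[k],a[\xi]>0$, and let $k_1=s\xi$, $k_2=k-s\xi/2$, $k_3=-k-s\xi/2$ with $s\to0$.
Put $\beta'=\xi\cdot\nabla\beta(k)=2\,\xi^\top(R-\beta(k)a)k/a[k]$.
Then $\beta_1=\beta(\xi)$ and $\beta_{2,3}=\beta(k)\mp s\beta'/2+O(s^2)$. Using $j=2$ for $\nu_1$ and $j=1$ for $\nu_2,\nu_3$, we find
\begin{align*}
\nu_1&=\beta(\xi)\beta(k)+\frac{\xi^\top Mk}{a[\xi]}\,\beta'+O(s),\\
\nu_{2,3}&=\beta(\xi)\beta(k)\pm s\Bigl(\frac{k^\top M\xi}{a[k]}\bigl(\beta(k)-\beta(\xi)\bigr)-\frac12\beta(\xi)\beta'\Bigr)+O(s^2).
\end{align*}
Insert these into $V=\bigl(\nu_1-\frac12(\nu_2+\nu_3)\bigr)s\xi+(\nu_2-\nu_3)k$.
Multiplying $w\cdot V=0$ by $a[k]a[\xi]/(2s)$ and passing to the limit gives
\begin{equation}\label{eq:limit}
(\xi^\top Mk)\,\bigl(\xi^\top(R-\beta(k)a)k\bigr)\,(w\cdot\xi)+\bigl(\beta(k)\,k\cdot p_\xi-k\cdot q_\xi\bigr)(w\cdot k)=0,
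\end{equation}
where
\begin{equation*}
p_\xi=a[\xi]\,M\xi+R[\xi]\,a\xi,\qquad q_\xi=R[\xi]\,J\xi.
\end{equation*}
The identity \eqref{eq:limit} is polynomial in $\xi$, so it holds for all $\xi$.

We first show that $J=0$. For $\xi\perp w$, \eqref{eq:limit} gives $\beta(k)\,k\cdot p_\xi=k\cdot q_\xi$ on a dense open set of $k$.
If $p_\xi\ne0$, then $\beta$ is a nonnegative ratio of two linear forms. Such a ratio is constant, which would make $R$ a multiple of $a$.
Thus $p_\xi=0$, and then $q_\xi=0$.
If $R[\xi]>0$, the equation $q_\xi=0$ gives $J\xi=0$.
If $R[\xi]=0<a[\xi]$, then $R\xi=0$, and $p_\xi=0$ gives $J\xi=0$.
The form $R+a$ does not vanish identically on $w^\perp$, since otherwise $R$ and $a$ would both be multiples of $ww^\top$.
Hence $J\xi=0$ for a dense set of $\xi\in w^\perp$. A skew-symmetric matrix of rank at most one is zero, so $J=0$.

It follows that $R=-M$ is positive definite.
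As $R^{-1}a$ is not a multiple of $I$, there is $k$ with $w\cdot k\ne0$ such that $ak$ and $Rk$ are linearly independent.
Choose $\xi$ with $\xi^\top Rk=0$ and $\xi^\top ak\ne0$. Then $a[k]>0$, and \eqref{eq:limit} reads
$\beta(k)R[\xi](k^\top a\xi)(w\cdot k)=0$.
All four factors are nonzero, a contradiction.
\end{pf}

\section{Examples}\label{sec:examples}
We illustrate the construction on the three oscillators of \cite{DEO}. Throughout this section $x=(q,p)$ and $J=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$.

\subsection{Mass-spring oscillator}
With unit mass and stiffness, the It\^o equation used in \cite{DEO} has $R=\frac12I$ and $\sigma(x)=Jx$.
For $x\ne0$ the matrix $a(x)$ has rank one, so the structure is nonequilibrium.
By Theorem~\ref{thm:uat} below, changing only the Hamiltonian reproduces every drift on every compact set that avoids the origin.

\subsection{Duffing oscillator}
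Take $\sigma=\sqrt2\,I$, so that $a=I$. The undamped structure has $R=0$. It is not universal, and uniform accuracy of the Hamiltonian controls its trajectories (Theorems~\ref{thm:iff} and~\ref{thm:rigid}).

Both statements fail as soon as any friction $R=\mathrm{diag}(0,\kappa)$, $\kappa>0$, is added.
For the two triads $k_1=(1,0)$, $k_2=(0,\pm1)$, $k_3=(-1,\mp1)$ we have $(\beta_1,\beta_2,\beta_3)=(0,\kappa,\kappa/2)$, and \eqref{eq:V} gives
\begin{equation*}
V_+=-\kappa\,(1,1)^\top,\qquad V_-=\kappa\,(1,-1)^\top.
\end{equation*}
These vectors span the plane.

\subsection{Van der Pol oscillator}
The field $b=\bigl(p,\,-q+\mu(1-q^2)p\bigr)^\top$, $\mu>0$, increases $H_0=\frac12(q^2+p^2)$ when $|q|<1$ and $p\ne0$.
It therefore has no representation with Hamiltonian $H_0$ and $R\succeq0$.
Keep the damped structure above and put $\omega=(\kappa+\mu(1-q^2))p$. Then
\begin{equation*}
b-M\nabla H_0=(0,\omega)^\top=\frac{\omega}{2\kappa}M(V_+-V_-).
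\end{equation*}
Consider the Hamiltonian
\begin{equation*}
H=H_0+\sum_{\pm}\alpha_\pm\Bigl(\sin\frac{q}{\alpha_\pm^3}\pm\sin\frac{p}{\alpha_\pm^3}+\frac{2\omega}{\kappa}\sin\frac{p\pm q}{\alpha_\pm^3}\Bigr).
\end{equation*}
By Lemmas~\ref{lem:chain} and~\ref{lem:triad} and by \eqref{eq:ED}, $\cE(b,M\nabla H)$ is as small as we wish if first $\alpha_+$ and then $\alpha_-$ is chosen small.
A noisy damped harmonic oscillator with six small ripples in its energy thus follows the paths of the noisy Van der Pol oscillator.

\section{Universal Approximation Theorem with One Network}\label{sec:uat}
We first prove universality for a fixed noise. We then characterize the universal constant structures.

\begin{thm}[\textbf{UAT with one network}]\label{thm:uat}
Assume that the structure is nonequilibrium at every point of $\cK$.
Let $b$ be any locally Lipschitz vector field, let $H\in C^2(\RR^n)$, and let $B\supset\cK$ be a closed ball.
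For every $\varepsilon>0$ there is a network $\hH$ with
\begin{equation*}
\cE(b,M\nabla\hH)\le\varepsilon\qquad\text{and}\qquad\|\hH-H\|_{C^{1/3}(B)}\le\varepsilon.
\end{equation*}
\end{thm}

No relation between $b$ and $H$ is assumed.

\begin{pf}
By \eqref{eq:ED} there is $\eta>0$ such that $\cD(b,\hat b)<\eta$ implies $\cE(b,\hat b)\le\varepsilon$.
Choose a smooth field $v$ with $\sup_\cK|b-M\nabla H-v|<\eta$.
By Lemma~\ref{lem:span}, each point of $\cK$ has a neighborhood on which $n$ fixed triads are admissible and their vectors $MV$ form a basis.
With a partition of unity, write $v=v_1+\dots+v_P$ on $\cK$, where each $v_i$ is a smooth scalar multiple of one field $MV$, compactly supported in such a neighborhood.
Each $v_i$ has the form in Lemma~\ref{lem:triad}, with amplitudes $A^i_1,A^i_2,A^i_3\in C_c^\infty$: take for $A_2^i=A_3^i$ a cutoff equal to one on the support of $A_1^i$.

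Let $N\ge1$, and let $i(1),\dots,i(PN)$ list each index $N$ times.
Let $h^{(\ell)}$ be the function of Lemma~\ref{lem:triad} for the triad of $v_{i(\ell)}$, with amplitudes $N^{-1/3}A_j^{i(\ell)}$ and parameter $\alpha_\ell$.
The drift that it produces is $v_{i(\ell)}/N$. Define
\begin{equation*}
b_\ell=M\nabla\Bigl(H+\sum_{s\le\ell}h^{(s)}\Bigr)+\frac1N\sum_{s>\ell}v_{i(s)},\qquad 0\le\ell\le PN.
\end{equation*}
Then $\cD(b,b_0)<\eta$.
Once $\alpha_1,\dots,\alpha_{\ell-1}$ are fixed, Lemma~\ref{lem:triad} gives $\cD(b_{\ell-1},b_\ell)\to0$ as $\alpha_\ell\to0$.
By Lemma~\ref{lem:chain} we can therefore choose the parameters in succession so that $\cD(b,b_\ell)<\eta$ and $\alpha_\ell\le\alpha_{\ell-1}/2$, where $\alpha_0=1$.
For $h=\sum_\ell h^{(\ell)}$ this yields $\cD(b,M\nabla(H+h))<\eta$.

With $C$ independent of $N$ and of the parameters, we have $|h^{(\ell)}|\le CN^{-1/3}\alpha_\ell$ and $|\nabla h^{(\ell)}|\le CN^{-1/3}\alpha_\ell^{-2}$.
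Hence $|h|\le CN^{-1/3}$. For $|x-x'|=\rho$, summing two geometric series gives
\begin{equation*}
|h(x)-h(x')|\le CN^{-1/3}\Bigl(\sum_{\alpha_\ell^3\le\rho}2\alpha_\ell+\sum_{\alpha_\ell^3>\rho}\rho\,\alpha_\ell^{-2}\Bigr)\le6CN^{-1/3}\rho^{1/3}.
\end{equation*}
So $\|h\|_{C^{1/3}(B)}\le\varepsilon/2$ if $N$ was chosen large enough.
Finally, let $\hH$ be a network close to $H+h$ in $C^1(B)$.
If it is close enough, then $\|\hH-H\|_{C^{1/3}(B)}\le\varepsilon$, and Lemma~\ref{lem:chain} gives $\cD(b,M\nabla\hH)<\eta$.
\end{pf}

\begin{rem}\label{rem:width}
For a constant structure, the bound on $\cE$ needs no cutoffs and no repetitions: take $H=0$ and $n$ triads with $A_2=A_3=1$.
If $b$ is a vector-valued sum of $N$ sinusoids, the resulting Hamiltonian is a sum of at most $2n(N+1)$ sinusoids.
With sine activations, the width is then independent of $\varepsilon$.
\end{rem}

In the rest of this section the structure is constant, $n\ge2$ and $U=\{0\}$.
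A \textit{diffusion} $(b,c)$ is an equation $dY=b(Y)\,dt+\Sigma(Y)\,dW'$ in $\RR^n$, where $b$ and $\Sigma$ are bounded and Lipschitz, $c=\frac12\Sigma\Sigma^\top$, and the Brownian motion $W'$ has any dimension.
Let $P_x^{b,c}$ be its law on $C([0,T],\RR^n)$ when $Y_0=x$, and let $d_{\mathrm P}$ be the Prokhorov metric.
We call $(b,c)$ \textit{attainable} if, for all $\cK$ and $T$,
\begin{equation*}
\inf_{\hH\text{ network}}\ \sup_{x\in\cK}\ d_{\mathrm P}\bigl(P_x^{b,c},P_x^{M\nabla\hH,a}\bigr)=0.
\end{equation*}
Attainability is preserved under convergence in law that is locally uniform in the initial state.
A positive semidefinite matrix field $c\in C_b^\infty$ has a Lipschitz square root \cite[Theorem~5.2.3]{SV}.
We call such a field \textit{good} if $(b,c)$ is attainable for every $b\in C_b^\infty$.

The next lemma combines two classical effects: shear enhances diffusion \cite{Tay}, and a periodic potential slows it down \cite{LJ}.

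\begin{lem}\label{lem:law}
If $a\ne0$ and $a$ is good, then every diffusion is attainable.
\end{lem}

\begin{pf}
Let $c$ be good and let $k$ satisfy $\inf_xc(x)[k]>0$.
Let $z\in C_b^\infty(\RR^n,\RR^n)$ be such that $k\cdot z=\rho$ is a constant with $|\rho|<1$. Put
\begin{equation*}
G(x,s)=I+\cos s\;z(x)k^\top,\qquad p(s)=1+\rho\cos s,\qquad \bar c=\frac{\langle GcG^\top/p\rangle}{\langle1/p\rangle},
\end{equation*}
where $\langle\cdot\rangle$ is the mean over $s\in[0,2\pi]$. We claim that $\bar c$ is good.

Let $b\in C_b^\infty$ and $\Phi_\delta(x)=x+\delta z(x)\sin(k\cdot x/\delta)$. Below, $s$ is evaluated at $k\cdot x/\delta$.
Since $\nabla\Phi_\delta=G+O(\delta)$ and $\det G=p$, the field
\begin{equation*}
b_\delta=(\nabla\Phi_\delta)^{-1}(b-c:\nabla^2\Phi_\delta)
\end{equation*}
belongs to $C_b^\infty$ for small $\delta$.
So $(b_\delta,c)$ is attainable. Denote its solution by $Y^\delta$ and its generator by $L^\delta$.
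By construction $L^\delta\Phi_\delta=b$, whence
\begin{equation}\label{eq:mart}
Y^\delta_t=x+\int_0^tb(Y^\delta_r)\,dr+N^\delta_t+O(\delta).
\end{equation}
Here $N^\delta$ is a continuous martingale whose quadratic variation has the bounded density $2GcG^\top+O(\delta)$, evaluated along $Y^\delta$.

From $k^\top G=pk^\top$ we get $k\cdot b_\delta=-\delta^{-1}c[k]\,p'/p+O(1)$.
The matrix $F=GcG^\top-\bar c$ satisfies $\langle F/p\rangle=0$.
Integrating twice, we obtain $\psi(x,s)\in C_b^\infty$, periodic in $s$, with $c[k]\,p\,\partial_s(p^{-1}\partial_s\psi)=F$.
Then $\psi_\delta(x)=\delta^2\psi(x,k\cdot x/\delta)$ satisfies $L^\delta\psi_\delta=F+O(\delta)$ and $\nabla\psi_\delta=O(\delta)$.
By It\^o's formula, the time integral of $F$ along $Y^\delta$ is $O(\delta)$ in $L^2$, uniformly on $[0,T]$.
Thus the quadratic variation of $N^\delta$ is $2\int_0^t\bar c(Y^\delta_r)\,dr+O(\delta)$ in $L^2$.

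Let $\delta\to0$ along convergent initial states.
By \eqref{eq:mart} the laws of $Y^\delta$ are tight, and each limit point solves the martingale problem for $(b,\bar c)$, which is well posed.
So the laws converge locally uniformly in the initial state, and the claim follows.

We use two cases of the claim.
\begin{enumerate}
\item If $e\perp k$, $\zeta\in C_b^\infty$ and $z=\zeta\sqrt{2/c[k]}\,e$, then $\bar c=c+\zeta^2ee^\top$.
\item If $c$ is constant, $k$ is a unit eigenvector with positive eigenvalue and $z=\rho k$, then $\bar c$ arises from $c$ by multiplying that eigenvalue by $\langle p\rangle/\langle1/p\rangle=\sqrt{1-\rho^2}$.
\end{enumerate}
Choose $k$ with $a[k]>0$. Applying (1) along a basis of $k^\perp$ gives a good constant positive definite matrix.
By (2), $\theta I$ is good for all small $\theta>0$.
Since $n\ge2$, every $e$ is orthogonal to some $k\ne0$, so by (1) all finite sums $\theta I+\sum_j\zeta_j^2e_je_j^\top$ with $\zeta_j\in C_c^\infty$ are good.
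By the spectral theorem and a partition of unity by squares, these sums approximate any bounded continuous $c\succeq0$ boundedly and locally uniformly.
Mollification approximates the drift in the same sense.
Such convergence of the coefficients implies convergence in law, locally uniformly in the initial state, when the limiting martingale problem is well posed \cite[Theorem~11.1.4]{SV}.
\end{pf}

The obstruction at equilibrium is the following identity. It is an exponential form of the time reversal argument of Lyons and Zheng \cite{LZ}, and it holds for degenerate noise.

\begin{lem}\label{lem:balance}
Let $R=\beta a$, $\hH\in C_b^\infty$, $\hat b=M\nabla\hH$ and $\mu=e^{-\beta\hH}dx$. For $\lambda\in\RR^n$ and $0\le s\le t\le T$ put
\begin{equation*}
Z_{s,t}=\exp\Bigl(2\int_s^t\lambda^\top R\nabla\hH(\hX_r)\,dr-\lambda^\top\sigma(W_t-W_s)-a[\lambda](t-s)\Bigr).
\end{equation*}
Then $\int\EE_x[Z_{s,t}f(\hX_T)]\,\mu(dx)=\int f\,d\mu$ for every Borel function $f\ge0$.
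\end{lem}

\begin{pf}
Let $f\in C_c^\infty$ and $v(t,x)=\EE_x[Z_{0,t}f(\hX_t)]$.
Since $\hH\in C_b^\infty$ and $\hX_t-x$ has Gaussian tails, $v$ is smooth and decays rapidly in $x$ together with its derivatives.
It solves the Feynman--Kac equation
\begin{equation*}
\partial_tv=L_{\hat b}v-2a\lambda\cdot\nabla v+2(\lambda^\top R\nabla\hH)v
=e^{\beta\hH}\,\nabla\cdot\Bigl(e^{-\beta\hH}\bigl(a\nabla v+vJ\nabla\hH-2v\,a\lambda\bigr)\Bigr).
\end{equation*}
Hence $\int v(t,\cdot)\,d\mu=\int f\,d\mu$.
Both sides are integrals of $f$ against measures, so the equality extends to Borel $f\ge0$.
Apply it with $\lambda$ on $[s,t]$ and with $0$ in place of $\lambda$ on $[0,s]$ and $[t,T]$, and use the Markov property.
\end{pf}

\begin{thm}[\textbf{Characterization of universality}]\label{thm:iff}
For a constant structure in dimension $n\ge2$, without input, the following are equivalent.
\begin{enumerate}
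\item[(i)] $J-R$ is invertible, and $R$ and $\sigma\sigma^\top$ are linearly independent.
\item[(ii)] For every locally Lipschitz $b$ and all $\cK$ and $T$, the infimum of $\cE(b,M\nabla\hH)$ over networks $\hH$ is zero.
\item[(iii)] Every diffusion is attainable.
\end{enumerate}
\end{thm}

\begin{pf}
Theorem~\ref{thm:uat} shows that (i) implies (ii).
Next, (ii) implies that $a$ is good.
Indeed, for bounded $b$ and a compact set of initial states, $X$ stays at distance greater than one from the boundary of a large ball with probability close to one.
Apply (ii) on that ball. On this event, a coupling error below one forces $\tau>T$.
With Lemma~\ref{lem:law} we conclude that (i) implies (iii).
Since (iii) also implies that $a$ is good, it remains to derive (i) when $a$ is good.

If $w^\top M=0$ for some $w\ne0$, then $w\cdot\hX_T=w\cdot x_0+w^\top\sigma W_T$ for every $\hH$, and the constant drift $b=w$ is not attainable.
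So $M$ is invertible. Suppose that $R$ and $a$ are linearly dependent. We show that a large stable limit cycle is not attainable.

If $R\ne0$, choose $\lambda$ and a unit vector $e_1$ with $M^\top e_1=2R\lambda$. If $R=0$, take any unit vector $e_1$.
Let $\Gamma$ be the unit circle in a plane through the origin containing $e_1$, and let $\Gamma_\rho$ be its closed $\rho$-neighborhood.
Use polar coordinates $(\varrho,\vartheta)$ in the plane and an orthogonal coordinate $z\in\RR^{n-2}$.
Choose $b_1\in C_c^\infty$ whose flow on $\Gamma_{1/2}$ is
\begin{equation*}
\dot\vartheta=2\pi/3,\qquad\dot\varrho=1-\varrho,\qquad\dot z=-z.
\end{equation*}
An orbit that starts in $\Gamma_{1/10}$ is within $e^{-3}/10$ of $\Gamma$ at time $3$.
At times $0,1,2,3$ its projection on $\Gamma$ runs through an equilateral triangle with side $\sqrt3$.
So one of its three increments has $e_1$-component at least $\sqrt3/2-1/5>0.66$.

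Let $b=\Lambda b_1(\cdot/\Lambda)$, $\cK=\Lambda\Gamma_{1/10}$, $\cK'=\Lambda\Gamma_{1/20}$ and $T=3$.
The process $X/\Lambda$ has drift $b_1$ and noise $\sigma/\Lambda$.
As $\Lambda\to\infty$, it converges in probability to the deterministic orbit, uniformly in time and in the initial state.
Since $(b,a)$ is attainable, for each large $\Lambda$ there is a network such that, for all $x\in\cK$,
\begin{equation}\label{eq:cycle}
\mathbb P_x\Bigl(\hX_3\in\cK',\ \max_{j=0,1,2}e_1\cdot(\hX_{j+1}-\hX_j)>\Lambda/2\Bigr)\ge0.8.
\end{equation}
There are three cases.

If $R=0$, Lemma~\ref{lem:balance} with $\beta=0$ and $\lambda=0$ gives $0.8\,|\cK|\le|\cK'|$ for Lebesgue measure. This is false, because $|\cK'|=2^{1-n}|\cK|$.

If $R\ne0$ and $a=0$, the event in \eqref{eq:cycle} is certain. Start at a minimizer of $\hH$ on $\cK$.
Then $\hH(\hX_3)\ge\hH(\hX_0)$, while $\frac{d}{dt}\hH(\hX_t)=-R[\nabla\hH]\le0$. Hence $R\nabla\hH=0$ along the path.
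Since $e_1^\top M=2\lambda^\top R$, the quantity $e_1\cdot\hX_t$ is constant, contradicting \eqref{eq:cycle}.

In the remaining case $R=\beta a\ne0$. The relation $e_1^\top M=2\lambda^\top R$ now gives
\begin{equation*}
\log Z_{j,j+1}=e_1\cdot(\hX_{j+1}-\hX_j)-(e_1+\lambda)^\top\sigma(W_{j+1}-W_j)-a[\lambda].
\end{equation*}
There is $C_0$, independent of $\Lambda$ and $\hH$, such that with probability at least $0.7$ the last two terms together exceed $-C_0$ for $j=0,1,2$.
By \eqref{eq:cycle} and Lemma~\ref{lem:balance},
\begin{equation*}
\tfrac12e^{\Lambda/2-C_0}\mu(\cK)\le\sum_{j=0}^2\int\EE_x\bigl[Z_{j,j+1}\mathbf 1_\cK(\hX_3)\bigr]\,\mu(dx)=3\mu(\cK).
\end{equation*}
As $0<\mu(\cK)<\infty$, this is false for large $\Lambda$.
\end{pf}

\section{Accuracy of the Hamiltonian and Passivity}\label{sec:accuracy}
We now show that the exponent $1/3$ in Theorem~\ref{thm:uat} cannot be increased, and that equilibrium or passivity lowers the required accuracy to $C^0$.

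We recall the tools from paradifferential calculus.
Let $\|\cdot\|_s$ be the norm of the Besov space $B^s_{\infty,\infty}(\RR^n)$, which is the H\"older space for noninteger $s>0$, and let $Q=(1-\Delta)^{-1}$.
A derivative lowers the index by one and $Q$ raises it by two.
In terms of Littlewood--Paley blocks $\Delta_i$, Bony's decomposition is $f_1f_2=f_1\prec f_2+f_2\prec f_1+f_1\circ f_2$, with
\begin{equation*}
f_1\prec f_2=\sum_{i<j-1}\Delta_if_1\,\Delta_jf_2,\qquad f_1\circ f_2=\sum_{|i-j|\le1}\Delta_if_1\,\Delta_jf_2.
\end{equation*}
The operation $\circ$ is symmetric and obeys the Leibniz rule. We use the following estimates; see \cite[Chapter~2]{BCD}, \cite[Lemmas~2.1 and~2.4]{GIP} and \cite[Section~2]{CC}.
\begin{enumerate}
\item[(P1)] $\|f_1\prec f_2\|_s\lesssim\|f_1\|_{L^\infty}\|f_2\|_s$. Moreover, $\|f_1\|_r\|f_2\|_s$ bounds, up to a constant, $\|f_1\prec f_2\|_{r+s}$ if $r<0$, $\|f_1\circ f_2\|_{r+s}$ if $r+s>0$, and $\|f_1f_2\|_s$ if $s<0<r+s$.
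\item[(P2)] If $0<r<1$ and $s+s'<0<r+s+s'$, then
\begin{equation*}
\|(f_1\prec f_2)\circ f_3-f_1\,(f_2\circ f_3)\|_{r+s+s'}\lesssim\|f_1\|_r\|f_2\|_s\|f_3\|_{s'}.
\end{equation*}
\item[(P3)] If $0<r<1$, then $\|\partial_jQ(f_1\prec f_2)-f_1\prec\partial_jQf_2\|_{r+s+1}\lesssim\|f_1\|_r\|f_2\|_s$.
\end{enumerate}
Estimate (P3) follows block by block: on an annulus of size $2^i$, the operator $\partial_jQ$ is convolution with a kernel $\kappa_i$ satisfying $\int|y|^r|\kappa_i(y)|\,dy\lesssim2^{-i(1+r)}$.

The product in the next lemma is outside the range of (P1). It is controlled because both factors come from the same scalar function.

\begin{lem}\label{lem:null}
Let $0<\gamma<1/2$ and $h\in C_c^2(\RR^n)$. Then $\|\partial_i\partial_jQh\circ\partial_lh\|_{2\gamma-1}\lesssim\|h\|_\gamma^2$ for all $i,j,l$.
\end{lem}

\begin{pf}
Let $\psi=Qh$, so that $h=\psi-\Delta\psi$ and $\|\psi\|_{\gamma+2}\lesssim\|h\|_\gamma$.
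The term $\partial_i\partial_j\psi\circ\partial_l\psi$ is covered by (P1).
The other terms have the form $D_1D_2\psi\circ D_3D_4D_5\psi$, where $D_1,\dots,D_5$ are first-order partial derivatives.
For $E\subset\{1,\dots,5\}$ let $D_E=\prod_{m\in E}D_m$ and $T_E=D_E\psi\circ D_{E^c}\psi$. If $m\notin E$, then
\begin{equation*}
T_E+T_{E\cup\{m\}}=D_m\bigl(D_E\psi\circ D_{E^c\setminus\{m\}}\psi\bigr).
\end{equation*}
The regularities of the two factors on the right add up to $2\gamma>0$.
By (P1), the right side is $O(\|h\|_\gamma^2)$ in the norm $\|\cdot\|_{2\gamma-1}$.
Thus, up to such an error, moving one derivative to the other factor changes the sign.
Five moves lead from $\{1,2\}$ to $\{3,4,5\}$, so $T_{\{1,2\}}+T_{\{3,4,5\}}=O(\|h\|_\gamma^2)$.
These two terms are equal by the symmetry of $\circ$.
\end{pf}

\begin{thm}[\textbf{Sufficient accuracy}]\label{thm:rigid}
Let the structure be constant with $a\succ0$. Let $H\in C^2(\RR^n)$, and let $B$ be a closed ball whose interior contains $\cK$. Assume that
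\begin{enumerate}
\item[(a)] $1/3<\gamma\le1$, or
\item[(b)] $\gamma=0$ and $R=\beta a$ for some $\beta\ge0$.
\end{enumerate}
Then there is $C$ such that, for all $\hH\in C^2(\RR^n)$,
\begin{equation*}
\cE(M\nabla H,M\nabla\hH)\le C\,\|\hH-H\|_{C^\gamma(B)}.
\end{equation*}
\end{thm}

\begin{pf}
Let $h=\zeta\,(\hH-H)$, where $\zeta$ is a fixed smooth cutoff supported in the interior of $B$ and equal to one near $\cK$.
It suffices to prove $\cE\lesssim\eta$, where $\eta=\|h\|_{C^\gamma(\RR^n)}$.
Since $\cE\le\operatorname{diam}\cK$, we may assume that $\eta$ is small.
The substitution $x\mapsto a^{-1/2}x$ replaces $M$ by $a^{-1/2}Ma^{-1/2}$, so we may also assume that $a=I$.

Put $b=M\nabla H$ and $F=M\nabla h\in C_c^1$.
For bounded Lipschitz $f$, the equation $v-L_Fv=f$ has a unique bounded solution with bounded H\"older continuous derivatives up to order two \cite[Theorem~4.3.2]{Kry}.
Let $\chi$ solve $\chi-L_F\chi=F$ componentwise. On $\cK$ we have $M\nabla\hH=b+F$ and
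\begin{equation*}
L_{b+F}(\id+\chi)-b=\chi+\nabla\chi\,b.
\end{equation*}
By Lemma~\ref{lem:stability}, it remains to show that
\begin{equation}\label{eq:goal}
\|\chi\|_{L^\infty}^2+\EE\int_0^{T\wedge\tau}\|\nabla\chi(\hX_t)\|^2\,dt\lesssim\eta^2.
\end{equation}

\textit{Case (a).} We may assume $\gamma<1/2$. We follow the paracontrolled scheme of \cite{CC,GIP}, with Lemma~\ref{lem:null} in place of an assumed enhancement.
Fix $i$ and put $w_j=\delta_{ij}+\partial_j\chi_i$, so that $\chi_i=Q(F\cdot w)$. Define
\begin{equation*}
G=\sum_j(F_j\prec w_j+w_j\circ F_j),\qquad w_j^\sharp=w_j-\sum_lw_l\prec\partial_jQF_l,\qquad \mathcal N=\|w\|_\gamma+\|w^\sharp\|_{2\gamma}.
\end{equation*}
The number $\mathcal N$ is finite, since $w$ and $F$ are bounded and Lipschitz. We have $\|F\|_{\gamma-1}\lesssim\eta$ and $F\cdot w=\sum_lw_l\prec F_l+G$. Therefore
\begin{equation*}
w_j^\sharp=\delta_{ij}+\partial_jQG+\sum_l\bigl(\partial_jQ(w_l\prec F_l)-w_l\prec\partial_jQF_l\bigr).
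\end{equation*}
Using (P3) for $w^\sharp$ and then (P1) for $w-w^\sharp$, we obtain
\begin{equation}\label{eq:N}
\mathcal N\lesssim1+\|G\|_{2\gamma-1}+\eta\mathcal N.
\end{equation}
To estimate $G$, write
\begin{equation*}
w_j\circ F_j=w_j^\sharp\circ F_j+\sum_l\Bigl((w_l\prec\partial_jQF_l)\circ F_j-w_l\,(\partial_jQF_l\circ F_j)\Bigr)+\sum_lw_l\,(\partial_jQF_l\circ F_j).
\end{equation*}
As $3\gamma-1>0$, (P1) and (P2) bound the first term and the first sum by $C\eta\mathcal N$ in $\|\cdot\|_{3\gamma-1}$.
As $M$ is constant, Lemma~\ref{lem:null} gives $\|\partial_jQF_l\circ F_j\|_{2\gamma-1}\lesssim\eta^2$.
So (P1) bounds the last sum, and also $F_j\prec w_j$, by $C\eta\mathcal N$ in $\|\cdot\|_{2\gamma-1}$.
Hence $\|G\|_{2\gamma-1}\lesssim\eta\mathcal N$, and \eqref{eq:N} gives $\mathcal N\lesssim1$ for small $\eta$.
It follows that $\|\chi_i\|_{1+\gamma}\lesssim\|F\cdot w\|_{\gamma-1}\lesssim\eta$, which proves \eqref{eq:goal}.

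\textit{Case (b).} We use the perturbation argument of Meyers \cite{Mey}.
Let $\varphi(s)=\int_0^se^{-\beta r}dr$ and $A=e^{-\beta h}I-\varphi(h)J$.
Then $L_Fv=e^{\beta h}\nabla\cdot(A\nabla v)$, and $A-I$ is $O(\eta)$ and supported in a fixed compact set.
For a constant vector $\xi$, the equation $v-L_Fv=f+\xi\cdot F$ becomes
\begin{equation*}
(1-\Delta)v=\nabla\cdot\bigl((A-I)(\nabla v+\xi)\bigr)+(1-e^{-\beta h})v+e^{-\beta h}f.
\end{equation*}
Let $p\in\{2n,4n\}$, and let $f\in L^p$ be bounded and Lipschitz.
The solution lies in $W^{1,p}$, because $v=Q(f+F\cdot(\nabla v+\xi))$ and $F$ has compact support.
The operator $Q$ maps $W^{-1,p}$ boundedly to $W^{1,p}$. For small $\eta$ we can absorb the terms containing $v$, which gives
\begin{equation*}
\|v\|_{L^\infty}\lesssim\|v\|_{W^{1,p}}\lesssim\eta|\xi|+\|f\|_{L^p}.
\end{equation*}
With $f=0$ and $p=4n$ we get $\|\chi\|_{L^\infty}+\|\nabla\chi\|_{L^{4n}}\lesssim\eta$.
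With $\xi=0$ and $p=2n$, the solution of $\psi-L_F\psi=\|\nabla\chi\|^2$ satisfies $\|\psi\|_{L^\infty}\lesssim\eta^2$.

Let $I_1$ be the expectation in \eqref{eq:goal}, and let $I_2$ be the same expression with $\psi$ in place of $\chi$. Both are finite.
Up to time $\tau$, the drift of $\hX$ is $F$ plus a term bounded independently of $\hH$.
It\^o's formula for $\psi$ and for $\psi^2$ therefore gives
\begin{equation*}
I_1\lesssim\eta^2+I_2^{1/2},\qquad I_2\lesssim\eta^4+\eta^2I_1+\eta^2I_2^{1/2}.
\end{equation*}
Inserting the first inequality into the second yields $I_2\lesssim\eta^4$. Then $I_1\lesssim\eta^2$, which proves \eqref{eq:goal}.
\end{pf}

\begin{cor}[\textbf{The threshold $1/3$}]\label{cor:threshold}
Let the structure be constant, with $a\succ0$ and $M$ invertible. Let $\cK$ have nonempty interior, let $H$ and $B$ be as in Theorem~\ref{thm:rigid}, and let $0\le\gamma\le1$.
The implication
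\begin{equation*}
\|\hH_j-H\|_{C^\gamma(B)}\to0\quad\Longrightarrow\quad\cE(M\nabla H,M\nabla\hH_j)\to0
\end{equation*}
holds for all sequences of networks if and only if $\gamma>1/3$ or $R$ is a multiple of $\sigma\sigma^\top$.
\end{cor}

\begin{pf}
Sufficiency is Theorem~\ref{thm:rigid}. In the remaining case $\gamma\le1/3$ and the structure is nonequilibrium.
Let $b=M\nabla H+\xi$ with a constant vector $\xi\ne0$.
Theorem~\ref{thm:uat} gives networks with $\hH_j\to H$ in $C^{1/3}(B)$ and $\cE(b,M\nabla\hH_j)\to0$.
If the implication held, the solutions with drifts $b$ and $M\nabla H$, started at an interior point of $\cK$, would coincide up to a positive stopping time.
Subtracting their equations would give $\xi=0$.
\end{pf}

\begin{prop}[\textbf{Accuracy under weak passivity}]\label{prop:passive}
Let the structure be arbitrary, with $a\succ0$ on $\cK$, and let $H\in C^2(\RR^n)$.
There is $C$ such that, for every $c_0\ge0$ and every $\hH\in C^2(\RR^n)$ with $\hat r\le c_0$ on $\cK$,
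\begin{equation*}
\cE(M\nabla H,M\nabla\hH)^2\le C(1+c_0)\sup_\cK|\hH-H|.
\end{equation*}
\end{prop}

\begin{pf}
Let $h=\hH-H$ and $\eta=\sup_\cK|h|$. We may assume $\eta\le1$.
Let $\hat L_t=L_{M\nabla\hH}+gu_t\cdot\nabla$. By \eqref{eq:residual}, on $\cK$,
\begin{equation*}
\hat L_th=\hat r-L_{M\nabla\hH}H+gu_t\cdot\nabla h\le c_0+C+C|\nabla h|.
\end{equation*}
Since $0\le\eta-h\le2\eta$ and $a$ is uniformly positive on $\cK$, Young's inequality gives
\begin{equation*}
\hat L_t(\eta-h)^2=2a[\nabla h]-2(\eta-h)\hat L_th\ge a[\nabla h]-C(1+c_0)\eta.
\end{equation*}
It\^o's formula now yields $\EE\int_0^{T\wedge\tau}|\nabla h(\hX_t)|^2dt\le C(1+c_0)\eta$.
Apply Lemma~\ref{lem:stability} with $\chi=0$.
\end{pf}

\section{Discussion}\label{sec:discussion}
For a nonequilibrium structure, the constraints $J=-J^\top$ and $R\succeq0$ place no restriction on the limiting trajectories over a finite horizon.
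A small uniform error in the learned energy function does not certify them either.
Proposition~\ref{prop:passive} gives the generator inequality of \cite{DEO} a further role.
For nondegenerate noise, networks that converge uniformly to $H$ but reproduce different dynamics must have $\sup_\cK\hat r\to\infty$.

The results have limits. Theorem~\ref{thm:uat} is an existence statement whose networks oscillate rapidly. It does not say that training finds them, and we give no width bound beyond Remark~\ref{rem:width}.
It concerns the continuous-time equation, and a time step that does not resolve the oscillations need not show the effect.
Theorems~\ref{thm:iff} and~\ref{thm:rigid} assume constant matrices, and the approximation of a different noise is proved only without input.
We do not determine the critical H\"older exponent for degenerate noise.

\section{Conclusion}\label{sec:conclusion}
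With constant $J$, $R$ and $\sigma$ in dimension at least two, a single Hamiltonian network approximates every diffusion exactly when $J-R$ is invertible and $R$ and $\sigma\sigma^\top$ are linearly independent.
In that regime, for nondegenerate noise, the energy controls the trajectories in every H\"older norm of exponent above $1/3$ and in none of exponent at most $1/3$.
Under the fluctuation--dissipation relation or a weak passivity bound, it controls them already in the uniform norm.

\begin{thebibliography}{99}

\bibitem{AKT} J.~Ackermann, T.~Kruse, and S.~Tappe. Stochastic passivity in stochastic differential equations: a port-Hamiltonian perspective. arXiv:2512.05838, 2025.

\bibitem{BCD} H.~Bahouri, J.-Y.~Chemin, and R.~Danchin. \textit{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\bibitem{BLP} A.~Bensoussan, J.-L.~Lions, and G.~Papanicolaou. \textit{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.

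\bibitem{CS} M.~Camar-Eddine and P.~Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. \textit{Math. Models Methods Appl. Sci.}, 12:1153--1176, 2002.

\bibitem{CC} G.~Cannizzaro and K.~Chouk. Multidimensional SDEs with singular drift and universal construction of the polymer measure with white noise potential. \textit{Ann. Probab.}, 46:1710--1763, 2018.

\bibitem{CDM} F.~Cordoni, L.~Di~Persio, and R.~Muradore. Stochastic port-Hamiltonian systems. \textit{J. Nonlinear Sci.}, 32:91, 2022.

\bibitem{DD} F.~Delarue and R.~Diel. Rough paths and 1d SDE with a time dependent distributional drift: application to polymers. \textit{Probab. Theory Related Fields}, 165:1--63, 2016.

\bibitem{DEO} L.~Di~Persio, M.~Ehrhardt, and Y.~Outaleb. Stochastic port-Hamiltonian neural networks: universal approximation with passivity guarantees. arXiv:2603.10078, 2026.

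\bibitem{Fey} R.~P.~Feynman, R.~B.~Leighton, and M.~Sands. \textit{The Feynman Lectures on Physics}, vol.~I, chapter~46. Addison-Wesley, 1963.

\bibitem{FIR} F.~Flandoli, E.~Issoglio, and F.~Russo. Multidimensional stochastic differential equations with distributional drift. \textit{Trans. Amer. Math. Soc.}, 369:1665--1688, 2017.

\bibitem{GP} L.~Gr\"afner and N.~Perkowski. Weak well-posedness of energy solutions to singular SDEs with supercritical distributional drift. arXiv:2407.09046, 2024.

\bibitem{GIP} M.~Gubinelli, P.~Imkeller, and N.~Perkowski. Paracontrolled distributions and singular PDEs. \textit{Forum Math. Pi}, 3:e6, 2015.

\bibitem{HSW} K.~Hornik, M.~Stinchcombe, and H.~White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. \textit{Neural Networks}, 3:551--560, 1990.

\bibitem{Kry} N.~V.~Krylov. \textit{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. American Mathematical Society, 1996.

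\bibitem{KPT} A.~P.~Kwossek, D.~J.~Pr\"omel, and J.~Teichmann. Universal approximation property of neural stochastic differential equations. arXiv:2503.16696, 2025.

\bibitem{LJ} S.~Lifson and J.~L.~Jackson. On the self-diffusion of ions in a polyelectrolyte solution. \textit{J. Chem. Phys.}, 36:2410--2414, 1962.

\bibitem{Liu} W.~Liu. An approximation algorithm for nonholonomic systems. \textit{SIAM J. Control Optim.}, 35:1328--1365, 1997.

\bibitem{LZ} T.~J.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \textit{Ast\'erisque}, 157--158:249--271, 1988.

\bibitem{Mey} N.~G.~Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \textit{Ann. Scuola Norm. Sup. Pisa}, 17:189--206, 1963.

\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \textit{Ann. of Math.}, 60:383--396, 1954.

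\bibitem{Osa} H.~Osada. Diffusion processes with generators of generalized divergence form. \textit{J. Math. Kyoto Univ.}, 27:597--619, 1987.

\bibitem{Rei} P.~Reimann. Brownian motors: noisy transport far from equilibrium. \textit{Phys. Rep.}, 361:57--265, 2002.

\bibitem{Rya} A.~Ryabov, V.~Holubec, M.~H.~Yaghoubi, M.~Varga, M.~E.~Foulaadvand, and P.~Chvosta. Transport coefficients for a confined Brownian ratchet operating between two heat reservoirs. arXiv:1606.01574, 2016.

\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan. \textit{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem{Tao} T.~Tao. On the universality of potential well dynamics. \textit{Dyn. Partial Differ. Equ.}, 14:219--238, 2017.

\bibitem{Tay} G.~I.~Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. \textit{Proc. Roy. Soc. London Ser. A}, 219:186--203, 1953.

\bibitem{Zvo} A.~K.~Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \textit{Math. USSR Sb.}, 22:129--149, 1974.

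\end{thebibliography}

\end{document}
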